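# Average Convergence Rate of Adaptive Gaussian Mutation: A Dichotomy for the Elitist (1+1) EA on Analytic Functions of Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**—Positive-adaptive mutation gives an evolutionary algorithm a positive average convergence rate (ACR). This paper asks when such a mutation exists among Gaussian mutations centred at the parent. We study the elitist (1+1) algorithm with uniform initialization on a compact domain. The objective is continuous, has a unique minimizer in the interior, and is analytic near it. The covariance may depend on the whole history and on full knowledge of the objective. First, a necessary and sufficient condition for a positive ACR is proven, for isotropic mutation in every dimension and for diagonal and arbitrary covariances in dimension two. When the condition holds, one explicit generator is positive-adaptive. When it fails, the best ACR over $t$ generations is $\Theta(\ln t/t)$, an order already reached without adaptation. This happens for a quartic polynomial with a single critical point. Then, for $(x_2-x_1^2)^2+x_1^{2m}$ with $m\ge3$, the best ACR for a given horizon $t$ is shown to be asymptotic to $\frac{4m+1}{m-2}\frac{\ln t}{t}$. Finally, a polynomial in three variables shows that the planar characterization does not extend to dimension three.

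**Index Terms**—evolutionary algorithms, continuous optimization, average convergence rate, covariance adaptation, lower bounds, analytic functions

## I. INTRODUCTION

How much can an evolutionary algorithm (EA) gain by adapting its mutation? One way to measure the gain is the average convergence rate (ACR) of He and Lin [1],

$$R_t=1-(e_t/e_0)^{1/t},\tag{1}$$

where $e_t$ is the expected approximation error after $t$ generations. The ACR stays above a positive constant exactly when $e_t/e_0$ is bounded by a geometrically decaying sequence $c^t$.

Chen and He [2] analysed the ACR in continuous optimization. They showed that it tends to zero for landscape-invariant generators with a bounded density. They also showed that it is bounded away from zero for *positive-adaptive* generators, which reduce the error by a fixed factor with a fixed probability from every non-optimal point. Their case studies use Gaussian mutation with $\sigma=\|x\|$ for the two-dimensional sphere function and with $\sigma_i=|x_i|$ for the two-dimensional Rastrigin function. They single out the design of positive-adaptive generators as the key task.

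The present paper determines how far this programme can go. We consider the elitist (1+1) EA with Gaussian mutation and uniform initialization on a compact domain. The objective $f$ has a unique minimizer, an interior point, and is analytic near it. We place the minimizer at the origin and set $f(0)=0$. There are three findings.

*In the plane, positive-adaptivity captures everything that adaptation can do for a positive ACR.* Some covariance adaptation achieves a positive ACR if and only if, for some constant $C$,

$$f(\lambda x)\le Cf(x)\quad\text{for all }\lambda\in[0,1]\text{ and all }x\text{ near }0.\tag{2}$$

In that case an explicit generator is positive-adaptive. Otherwise every adaptation rule has at least a polynomial expected error, even a rule that knows $f$. Similar criteria hold for diagonal covariances in the plane and for isotropic mutation in every dimension. They show that the two generators of [2] are universal there: if any rule of the same class has a positive ACR, so do they.

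*The remaining gain can be computed.* On $(x_2-x_1^2)^2+x_1^6$, the best rule for a given horizon $t$ has $e_t=t^{-13+o(1)}$. A constant step size gives order $t^{-3/2}$.

*The restriction to the plane is needed.* A polynomial in three variables admits a positive ACR, although no Gaussian generator is positive-adaptive on it.

Section II reviews earlier work and Section III gives the definitions. Section IV proves the characterization. Section V treats the two case studies, and Section VI concludes.

## II. RELATED WORK

Rudolph [3] obtained geometric convergence in mean from a uniform one-step reduction of the expected error, and applied it to a class of convex functions. The positive-adaptive condition of Chen and He [2], [4] is a sufficient condition of this kind. These works do not characterize the functions on which a Gaussian generator can meet it.

Tarłowski [5], [6] studied exponential convergence of general random search. He showed that the rate of the expected error bounds the almost sure rate. Our lower bounds concern the expected error only; see Section IV-E.

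Akimoto et al. [7] and Morinaga et al. [8] proved linear convergence of step-size adaptive (1+1) evolution strategies on classes that include smooth strongly convex functions. Gissler [9] proved local linear convergence, with high probability, of a non-elitist strategy near minima with a nondegenerate Hessian. The obstructions found here occur at degenerate minima.

Jägersküpper [10] and Tikhomirov [11] gave lower bounds for broad classes of methods with isotropic or symmetric sampling. These bounds grow like $\ln(1/\varepsilon)$ in the precision $\varepsilon$, so they are compatible with geometric convergence. Glasmachers [12] examined premature convergence of the isotropic (1+1) strategy under success-based step-size control. We know of no earlier polynomial lower bound on the expected error, on a fixed analytic function, that covers every covariance adaptation.

Jarre [13] showed that the curved valley of Nesterov's Chebyshev–Rosenbrock function forces piecewise linear descent paths to have many segments. We use the same geometric idea. An EA, however, may jump across a valley wall, and this has to be controlled. Davis, Drusvyatskiy and Jiang [14] obtained nearly linear convergence of gradient descent with adaptive steps along ravines with fourth-order growth. Their motivating example corresponds to the case $m=2$ of our family in Section V-A.

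Three tools come from analysis. Lemma 1 is an elementary variant of the Remez-type small-value estimates for polynomials (compare [15]). Reading the size of a planar analytic function from its Puiseux roots is standard in the theory of oscillatory integrals [16]. Lemma 4(a) uses the classical sublevel set estimate of van der Corput type [17].

## III. DEFINITIONS AND EXAMPLES

### A. Definitions

Consider the problem

$$\min f(x),\qquad x=(x_1,\dots,x_d)\in\mathcal D\subset\mathbb R^d.\tag{3}$$

Throughout, $\mathcal D$ is compact and contains $0$ in its interior. The function $f$ is continuous on $\mathcal D$, real-analytic near $0$, and satisfies $f(0)=0<f(x)$ for $x\ne0$. It may have other local minima.

**Algorithm 1** Elitist (1+1) EA with Gaussian mutation

1. Draw $X_0$ uniformly from $\mathcal D$.
2. For $n=0,1,\dots$:
   - choose a $d\times d$ matrix $A_n$;
   - draw $g_n\sim\mathcal N(0,I)$ independently of the past and set $Y_n=X_n+A_ng_n$;
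   - set $X_{n+1}=Y_n$ if $Y_n\in\mathcal D$ and $f(Y_n)<f(X_n)$, and $X_{n+1}=X_n$ otherwise.

The error is $e_t=\mathbb E[f(X_t)]$, and $R_t$ is given by (1).

*Definition 1:* A *rule* is any measurable way of choosing $A_n$ from the past, possibly with extra randomness. It may depend on $f$, and $A_n$ may be singular. For a class of rules, $R_t^*$ is the supremum of $R_t$ over the class. The rule may therefore be tuned to the horizon $t$.

The 1/5th success rule and the update of the (1+1)-CMA-ES [18] are rules in this sense.

*Definition 2:* A *generator* is a rule of the form $A_n=A(X_n)$. Following [2], it is *positive-adaptive* if, for some $\rho\in(0,1)$, the offspring $y=x+A(x)g$ satisfies

$$C_\rho=\inf_{x\in\mathcal D\setminus\{0\}}\Pr\big(y\in\mathcal D,\ f(y)<\rho f(x)\big)>0.$$

Such a generator has $e_{n+1}\le(1-(1-\rho)C_\rho)e_n$. Hence, as in [2, Theorem 2],

$$R_t\ge(1-\rho)C_\rho\quad\text{for all }t\ge1.\tag{4}$$

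The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the rule or on $t$. We write $a\asymp b$ for $cb\le a\le Cb$.

### B. Three Classes of Rules

We consider the three classes in Table I. Each has a *reference generator* $G(x)$, and each assigns to a point $x$ a set $K(x)$, called its *shadow*. The first two reference generators are those of [2]. We call the third one *radial*.

TABLE I: Classes of rules.

| class | matrices $A_n$ | reference mutation $G(x)g$ | shadow $K(x)$ |
|---|---|---|---|
| isotropic | $\sigma I$, $\sigma\ge0$ | $\lVert x\rVert g$ | ball of radius $\lVert x\rVert$ about $0$ |
| diagonal | diagonal | $(x_1g_1,\dots,x_dg_d)$ | axis-parallel box with corners $0$ and $x$ |
| full | arbitrary | $g_1x$ | segment $[0,x]$ |

Here $g_1,\dots,g_d$ are the coordinates of $g$.

*Definition 3:* The function $f$ satisfies the *shadow condition* of a class if there is a constant $C$ such that $f(y)\le Cf(x)$ for all $x$ near $0$ and all $y\in K(x)$.

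For the full class this is (2). Table II gives examples. In the last row, $f(s,s^2)=s^8$ while $f(s/2,s^2/2)\ge s^4/16$. The origin is the only critical point of that quartic.

TABLE II: Does the shadow condition hold?

| function | isotropic | diagonal | full |
|---|---|---|---|
| sphere, Rastrigin | yes | yes | yes |
| $x_1^2+x_2^4$ | no | yes | yes |
| $(x_2-x_1)^2+x_1^4$ | no | no | yes |
| $(x_2-x_1^2)^2+x_2^4$ | no | no | no |

## IV. GENERAL ANALYSES

### A. Probability of Jumping over a Wall

The Łojasiewicz inequality [19] states that an analytic function with an isolated zero at the origin satisfies $|f(x)|\ge c\|x\|^D$ nearby, for some integer $D\ge1$. Let $P$ be the Taylor polynomial of $f$ of degree $D$. Since $f-P=O(\|x\|^{D+1})$, there is a closed ball $B\subset\mathcal D$ about $0$ on which $f$ is Lipschitz and

$$f(x)\ge c\|x\|^D,\qquad f(x)/2\le P(x)\le2f(x).\tag{5}$$

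The length $\xi=\|g\|$ of a standard Gaussian vector has density $p(s)=c_ds^{d-1}e^{-s^2/2}$. It satisfies

$$s\,p(s)\le d\int_0^sp(v)\,dv\le d.\tag{6}$$

Thus $\ln\xi$ has density at most $d$. Whatever the covariance, the length of a step cannot be controlled precisely.

*Lemma 1:* Let $Q$ be a polynomial on $\mathbb R^d$ of degree at most $D$. Let $y=x+Ag$, with any $x$ and $A$. For every $H>0$,

$$\Pr\Big(\max_{[x,y]}|Q|>H|Q(y)|\Big)\le6dD\,H^{-1/D}.$$

*Proof:* Put $\eta=2H^{-1/D}$. We may assume $\eta\le1/2$, since otherwise the bound exceeds 1. Write $g=\xi\theta$ with $\|\theta\|=1$ and condition on $\theta$, which is independent of $\xi$. Let $q(s)=Q(x+sA\theta)$. If $q\equiv0$, the event is empty.

Suppose that $|\xi-\zeta|\ge\eta\xi$ for every complex root $\zeta$ of $q$. For $s\in[0,\xi]$ we then have

$$|s-\zeta|\le|\xi-\zeta|+\xi\le(2/\eta)|\xi-\zeta|.$$

Multiplying over the roots gives $|q(s)|\le H|q(\xi)|$.

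For a single root, $|\xi-\zeta|<\eta\xi$ implies $|\zeta|/(1+\eta)<\xi<|\zeta|/(1-\eta)$. By (6), this has probability at most $d\ln\frac{1+\eta}{1-\eta}\le3d\eta$. There are at most $D$ roots. ∎

The *path* of a run is the polygonal line through $X_0,\dots,X_t$.

*Lemma 2:* There are $c_0,C>0$ such that the following holds for every rule and every $t\ge1$. Given $X_0$ with $f(X_0)\le c_0$, with probability at least $3/4$ the path lies in $B$ and $f\le Ct^Df(X_0)$ on it.

*Proof:* Choose $c_0$ with $\{f\le c_0\}\subset B$. By elitism and convexity of $B$, the path lies in $B$. Apply Lemma 1 to $P$ in each generation, with $H=(24dDt)^D$. With probability at least $3/4$, none of the $t$ exceptional events occurs. Then (5) gives $f\le4Hf(X_{n+1})\le4Hf(X_0)$ on each accepted segment $[X_n,X_{n+1}]$. ∎

### B. Analysis of the Reference Generators

*Theorem 1:* For Problem (3) in any dimension, if $f$ satisfies the shadow condition of a class, then the reference generator of that class is positive-adaptive.

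*Proof:* In each class, $\|G(x)\lambda\|\le\|x\|\|\lambda\|$ for all $\lambda\in\mathbb R^d$, and $G(x)$ maps the cube $[0,d^{-1/2}]^d$ into $K(x)$. Also $x=G(x)w$ for some $w$ with $\|w\|\le\sqrt d$. The offspring is therefore $y=G(x)(w+g)$.

Let $x\neq0$ be near $0$. The polynomial $\lambda\mapsto P(G(x)\lambda)$ has degree at most $D$ and vanishes at $0$. By (5) and the shadow condition, its modulus on the cube is at most $Cf(x)$. All norms on polynomials of degree at most $D$ are equivalent, so its coefficients are $O(f(x))$. Hence

$$f(G(x)\lambda)\le C\|\lambda\|f(x)\quad\text{for }\|\lambda\|\le1.$$

So there is a fixed $\varepsilon>0$ such that $\|w+g\|\le\varepsilon$ implies $y\in\mathcal D$ and $f(y)<f(x)/2$.

For the remaining $x\in\mathcal D$, the value $f(x)$ is bounded away from zero, and $\|w+g\|\le\varepsilon$ implies $\|y\|\le C\varepsilon$. The same implication therefore holds after decreasing $\varepsilon$. Finally, $\Pr(\|w+g\|\le\varepsilon)\ge c$ uniformly over $\|w\|\le\sqrt d$. ∎

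### C. Analysis of Isotropic Rules

*Theorem 2:* For Problem (3) in any dimension, suppose that the isotropic shadow condition fails. Then there are $c,\kappa>0$ such that every isotropic rule has $e_t\ge ct^{-\kappa}$ for all $t\ge1$.

*Proof:* Since $e_t$ is non-increasing, it suffices to treat large $t$. Let $P_k$ be the lowest nonzero homogeneous part of $P$, of degree $k$. It is nonnegative. If it were positive on the unit sphere, then $f\asymp\|x\|^k$ near $0$ and the shadow condition would hold. So $P_k(v)=0$ for some unit vector $v$.

We first estimate how often $P_k$ is small. In suitable orthonormal coordinates, $P_k$ has a nonzero coefficient at $x_1^k$. Given the other coordinates of $g$, the event $|P_k(g)|\le\delta$ places the first coordinate within $C\delta^{1/k}$ of one of $k$ complex roots. So this event has probability at most $C\delta^{1/k}$. For $\theta=g/\|g\|$ it follows that

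$$\Pr(P_k(\theta)<\delta^2)\le\Pr(P_k(g)\le\delta)+\Pr(\|g\|^k>1/\delta)\le C\delta^{1/k}.\tag{7}$$

Let $r=t^{-N}$, where $N$ is a large constant. With probability at least $cr^{d(k+1)}$, the point $X_0$ is within $r^{k+1}$ of $rv$. Then $f(X_0)\le Cr^{k+1}$. Condition on such a start. By Lemma 2 and (7), with probability at least $1/2$ both of the following hold:

- $P\le Ct^Dr^{k+1}$ on the path;
- $P_k(g_n/\|g_n\|)\ge r^{1/2}$ for all $n<t$.

Consider an accepted step of length $\Delta$ and direction $\theta$ from a point $x$ with $\|x\|\le2r$. The coefficient of $s^k$ in $P(x+s\Delta\theta)$ is

$$\Delta^k\big(P_k(\theta)+O(r)\big)\ge\tfrac12\Delta^kr^{1/2}.$$

By equivalence of norms on $[0,1]$, this coefficient is at most $Ct^Dr^{k+1}$. Therefore $\Delta\le Ct^{D/k}r^{1+1/(2k)}\le r/(4t)$ if $N$ is large enough.

By induction, $r/2\le\|X_n\|\le2r$ for all $n\le t$. Now (5) gives $e_t\ge cr^{d(k+1)+D}$. ∎

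### D. Analysis of Diagonal and Full Rules in the Plane

Let $d=2$ and write points as $(s,v)$. Since $f(0,\cdot)\not\equiv0$, the Weierstrass preparation theorem and Puiseux's theorem [19] give

$$f(s,v)=U(s,v)\prod_j\big(v-\alpha_j(s)\big)\tag{8}$$

for small $s\ge0$ and small $|v|$. The product is finite, and $U$ is analytic with $U(0,0)\ne0$. Each *root* $\alpha_j$ is a convergent power series in a fractional power of $s$, with complex coefficients and $\alpha_j(0)=0$.

A nonzero series of this kind has modulus $\asymp s^\nu$ as $s\to0$, where $\nu$ is its *order*. It may be differentiated term by term. Write a root as $\alpha=a+ib$ with real series $a$ and $b$. Then $b\not\equiv0$, because the zero of $f$ is isolated.

*Definition 4:* A root is a *valley* if $a=O(s)$ and $b=o(s)$. Its *slope* is $\mu=\lim_{s\to0}a(s)/s$. The valley is *straight* if $a-\mu s=O(|b|)$, and *curved* otherwise.

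Thus $a$ is the centre line of the valley and $|b|$ is its width. Rotations by multiples of $90^\circ$ preserve the three classes of mutation distributions and their shadows. By the valleys of $f$ we mean those of its four rotated copies.

*Lemma 3:* If $f$ has no curved valley, it satisfies the full shadow condition. If in addition all its valleys have slope zero, it satisfies the diagonal shadow condition.

*Proof:* After a rotation, $x=(s,v)$ with $|v|\le s$. It suffices to show that each factor $|v-\alpha(s)|$ in (8) grows by at most a constant factor when $x$ is replaced by a point of its shadow.

Suppose $\alpha$ is not a valley, and let $\nu$ be its order. Then either $\nu<1$, or $\nu=1$ and $|b|\asymp s$. In both cases $|v-\alpha(s)|\ge cs^\nu$. On the box with corners $0$ and $x$, the factor is at most $Cs^\nu$.

Suppose $\alpha$ is a straight valley, and let $\beta$ be the order of $b$. Then

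$$|v'-\alpha(s')|\asymp|v'-\mu s'|+(s')^\beta$$

for all small $s'\ge0$ and all real $v'$. On the segment $[0,x]$, the right side is largest at $x$. If $\mu=0$, the same is true on the box. ∎

*Theorem 3:* Consider Problem (3) with $d=2$ and either the diagonal or the full class. Suppose that the shadow condition of the class fails. Then there are $c,\kappa>0$ such that every rule of the class has $e_t\ge ct^{-\kappa}$ for all $t\ge1$.

*Proof:* Again let $t$ be large. By Lemma 3, after a rotation there is a valley $\alpha=a+ib$ for which one of the following holds. Here $\beta>1$ is the order of $b$.

1. The valley is curved. Let $p$ be the order of $a-\mu s$, so that $1<p<\beta$.
2. The rule is diagonal, the valley is straight, and $\mu\ne0$. Let $p=1$.

*The walls are high.* Each series $\alpha_j-a$ is nonzero, because its imaginary part is nonzero. Let $\gamma>0$ be the sum of their orders. Choose $q\in(p,\beta)$ different from all these orders. Then

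$$\big|\pm s^q-(\alpha_j-a)\big|\asymp\max\{s^q,|\alpha_j-a|\}.$$

So, on moving from $v=a(s)$ to $v=a(s)\pm s^q$, no factor in (8) shrinks by more than a constant factor. The factor of $\alpha$ itself grows from order $s^\beta$ to order $s^q$. Hence

$$f(s,a(s))\asymp s^\gamma,\qquad f(s,a(s)\pm s^q)\ge cs^{\gamma-(\beta-q)}.\tag{9}$$

Let $r=t^{-N}$ with $N$ a large constant, and define the tube

$$T=\{(s,v):\ r/2\le s\le3r/2,\ |v-a(s)|\le s^q\}.$$

With probability at least $cr^{2(\gamma+q)}$, the point $X_0$ is within $r^{\gamma+q}$ of $(r,a(r))$. Since $a$ and $f$ are Lipschitz near $0$, the point then lies in the interior of $T$, and $f(X_0)\le Cr^\gamma$. Condition on such a start, and take $N>D/(\beta-q)$. By Lemma 2 and (9), with probability at least $3/4$ the path touches neither the upper nor the lower wall of $T$.

*Segments in the tube are short.* Consider a segment contained in $T$, with horizontal extent $\Delta>0$. We claim that

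$$\Delta\le Cr^{1+(q-p)/2}.\tag{10}$$

In case 1, view $v-a(s)$ along the segment as a function of $s$. Its modulus is at most $Cr^q$, and its second derivative has modulus $|a''(s)|\ge cr^{p-2}$. The second difference at the endpoints and the midpoint gives $r^{p-2}\Delta^2\le Cr^q$. This is (10).

In case 2, we prove (10) for parts of the path, outside an event of probability $1/4$. Put $\eta=r^{(q-1)/2}$. Given the past, a mutation $z$ has independent Gaussian coordinates. Given also $z_1$, the event

$$|z_2-\mu z_1|<\eta|z_1|$$

confines $\ln|z_2|$ to an interval of length $O(\eta)$, because $\mu\ne0$. By (6) with $d=1$, it has probability at most $C\eta$. If a variance vanishes, its probability is zero. For large $N$, with probability at least $3/4$ this event occurs in none of the $t$ generations. All points of $T$ satisfy $|v-\mu s|\le Cr^q$. So any part of an accepted step inside $T$ has $\eta\Delta\le Cr^q$. This is (10).

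*The run stays in the tube.* With probability at least $1/2$, the walls are avoided and (10) applies. For large $N$, the right side of (10) is at most $r/(4t)$. The path has at most $t$ segments, so it cannot reach either end of $T$. Therefore $\|X_t\|\ge r/2$, and (5) gives $e_t\ge cr^{2(\gamma+q)+D}$. ∎

### E. The Dichotomy

*Theorem 4:* Consider Problem (3) and Algorithm 1, with the isotropic class in any dimension, or with the diagonal or full class in dimension two. The following are equivalent:

1. $f$ satisfies the shadow condition of the class;
2. the reference generator of the class is positive-adaptive;
3. some rule of the class has $\limsup_{t\to\infty}R_t>0$.

If they hold, the reference generator has $\inf_tR_t>0$. If they fail, $R_t^*=\Theta(\ln t/t)$.

*Proof:* Statement 1 implies statement 2 by Theorem 1. Statement 2 implies $\inf_tR_t>0$, and hence statement 3, by (4). If statement 1 fails, Theorems 2 and 3 give

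$$R_t\le t^{-1}\ln(e_0/e_t)=O(\ln t/t)$$

uniformly over the class. In particular, statement 3 fails.

The rule $A_n=I$ belongs to every class. Near $0$ we have $f(x)\le C\|x\|^2$. So from any parent in $\mathcal D$, this rule hits $\{f\le\varepsilon\}$ with probability at least $c\varepsilon^{d/2}$, for $0<\varepsilon\le\max f$. Therefore

$$e_t\le\int_0^\infty\exp(-ct\varepsilon^{d/2})\,d\varepsilon=O(t^{-2/d}),$$

and $R_t\ge c\ln t/t$ for large $t$. ∎

Theorem 4 leaves no intermediate behaviour. In these settings the best expected error is never of order $e^{-\sqrt t}$, for example. On the quartic in Table II, the best covariance adaptation improves the ACR of a constant step size by at most a constant factor.

The proofs of Theorems 2 and 3 use only that the initial density is bounded below near $0$. They also apply to a fixed non-optimal start if $A_0$ is a fixed nonsingular matrix, because $X_1$ then has such a density.

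Some assumption of this kind is necessary. From a fixed start, the radial generator stays on one line through the optimum. On that line $f$ is comparable near $0$ to a power of $\|x\|$, so Theorem 1 with $d=1$ gives a positive ACR. The constants are not uniform in the start. Our lower bounds thus come from polynomially rare runs, and they do not exclude almost sure linear convergence.

## V. CASE STUDIES

### A. 2-D Degenerate Rosenbrock Function

Consider

$$f(x)=(x_2-x_1^2)^2+x_1^{2m},\qquad\mathcal D=\{f\le1\},\tag{11}$$

where $m$ is a positive integer. Condition (2) holds for $m\le2$ and fails for $m\ge3$. From now on $m\ge3$. Write

$$u=x_2-x_1^2,\qquad\phi=f^{1/(2m)},$$

so that $|x_1|\le\phi$ and $|u|\le\phi^m$. The map $x\mapsto(x_1,u)$ preserves area. By scaling,

$$\Pr(\phi(X_0)\le r)=r^{m+1}\quad\text{for }0\le r\le1.\tag{12}$$

Let $\Delta$ be the distance by which the first coordinate of the parent moves in one generation. Let $\Gamma$ be the decrease of $f$ in that generation. The next lemma shows that movement along the valley uses up fitness, of which only a limited amount is left.

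*Lemma 4:* For any parent $x\in\mathcal D$ and any matrix $A$, the following hold.

(a) $\mathbb E\Delta\le\mathbb E\Gamma/\gamma+C\gamma^{1/3}$ for every $\gamma>0$.

(b) $\Pr(\Delta>\ell)\le8\phi^m/\ell^2$ for every $\ell>0$.

(c) Let $r$ be sufficiently small, $|x_1|\le r$, $2r<\phi\le4r$ and $r^{2m-1}\le\gamma\le r^{3m/2}$. Then

$$\mathbb E\Delta\le C\big(\mathbb E\Gamma/\gamma+\gamma/r^m\big).$$

*Proof:* Condition on the direction of $g$. If the mutation is vertical or zero, then $\Delta=0$. Otherwise the offspring has first coordinate $x_1\pm s$ with a fixed sign, and its $u$-coordinate is

$$u(s)=u+bs-s^2$$

for a fixed real $b$. The variable $s>0$ is a constant multiple of $\|g\|$. Its density $\pi$ satisfies $s\pi(s)\le2$, and $\pi(s)/s$ is decreasing. Define

$$F(s)=u^2-u(s)^2+x_1^{2m}-(x_1\pm s)^{2m},\qquad S=\{s>0:\ 0<F(s)\le\gamma s\}.$$

The offspring is accepted exactly when $F(s)>0$. With $|\cdot|$ denoting Lebesgue measure,

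$$\mathbb E\Delta\le\mathbb E\Gamma/\gamma+\int_Ss\pi(s)\,ds\le\mathbb E\Gamma/\gamma+2|S|.\tag{13}$$

(a) We have $F(0)=0$ and $F^{(4)}\le-24$. So $F(s)/s=\int_0^1F'(\tau s)\,d\tau$ has third derivative at most $-6$. The set $S$ is bounded. If $|S|>0$, choose four points of $S$ at mutual distances at least $|S|/4$. The third divided difference of $F(s)/s$ at these points has modulus at least 1 and at most $4\gamma(4/|S|)^3$. Hence $|S|\le C\gamma^{1/3}$.

(b) An accepted $s>\ell$ satisfies $|u(s)-u|\le2\phi^m$, so $|s-b|\le2\phi^m/\ell$. On $s>\ell$ the density is at most $2/\ell$.

(c) Put $h=|u|$. Then $h^2\ge63r^{2m}$ and $h\le(4r)^m$. For $s\in S$, the first coordinates of both parent and offspring have modulus at most $4r$. Therefore

$$|u(s)-u|\,|u(s)+u|\le\gamma s+Cr^{2m-1}s\le C\gamma s.$$

If $u(s)u\ge0$, the second factor is at least $h$, so $|b-s|\le C\gamma/h$. If $u(s)u<0$, the first factor is at least $h$, so

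$$|\psi(s)|\le C\gamma/h,\qquad\text{where }\psi(s)=b-s+2u/s.$$

For $u>0$ we have $\psi'\le-1$. For $u<0$ we have $\psi'\ge1$ on $(0,\sqrt h]$ and $\psi'\le-1/2$ on $[2\sqrt h,\infty)$. It follows that $|S\setminus S'|\le C\gamma/h$, where

$$S'=\{s\in S\cap[\sqrt h,2\sqrt h]:\ u<0<u(s)\}.$$

Suppose $S'$ is nonempty. Evaluating at a point $s\in S'$ gives $0<b=(u(s)+h+s^2)/s\le C\sqrt h$. The quadratic $u(\cdot)$ has two positive roots, with sum $b$ and product $h$. So its smaller root $s_1$ lies in $[c\sqrt h,\sqrt h]$.

On $I=[s_1/2,s_1]$, concavity gives $-h/2\le u(s)\le0$. Since $m\ge3$, we have $\sqrt h=o(r)$. Thus on $I$,

$$F(s)\ge\tfrac34h^2-(r+\sqrt h)^{2m}\ge\tfrac12h^2.$$

Because $\pi(s)/s$ decreases, $\Pr(s\in S')\le C\Pr(s\in I)\le C\,\mathbb E\Gamma/h^2$. Consequently

$$\int_{S'}s\pi(s)\,ds\le Ch^{-3/2}\,\mathbb E\Gamma\le C\,\mathbb E\Gamma/\gamma.$$

The first inequality in (13) now proves (c). ∎

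*Theorem 5:* For Problem (11) with $m\ge3$, let $\kappa_m=(4m+1)/(m-2)$. For all large $t$,

$$c\,t^{-\kappa_m}\le\inf e_t\le C\,t^{-\kappa_m}(\ln t)^8,$$

where the infimum is over all rules, which may depend on $t$. Hence, for the full class,

$$R_t^*=\frac{\kappa_m\ln t+O(\ln\ln t)}{t}.$$

*Proof of the lower bound:* Let $\varepsilon>0$ be a small constant. Set

$$r_0=(\varepsilon/t)^{1/(m-2)},\qquad r_j=2^{-j}r_0,$$

and let $J$ be the least index with $r_J^{m-2}\le\varepsilon t^{-3/2}$. With probability at least $cr_0^{m+1}$, the start satisfies $\frac34r_0\le x_1\le r_0$ and $|u|\le r_0^m$. Condition on such a start. Then $\phi\le4r_0$ throughout the run.

The *travel from a set* is the sum of $\Delta$ over those of the first $t$ generations whose parent lies in the set. Note that the decreases $\Gamma$ made from parents with $\phi\le4r$ sum to at most $(4r)^{2m}$. We exclude three events.

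1. *Some step has $\Delta>\phi/32$, where $\phi$ is evaluated at its parent.* By Lemma 4(b), this has probability at most $Ctr_0^{m-2}=C\varepsilon$.

2. *For some $j$, the travel from $Z_j=\{|x_1|\le r_j,\ 2r_j<\phi\le4r_j\}$ is at least $r_j/4$.* Apply Lemma 4(c) with $\gamma=r_j^{3m/2}t^{-1/2}$, which is admissible because $tr_j^{m-2}\le1$. The expected travel from $Z_j$ is at most $C(tr_j^m)^{1/2}$. By Markov's inequality, the event has probability at most $C\sum_j(tr_j^{m-2})^{1/2}\le C\sqrt\varepsilon$.

3. *The travel from $\{\phi\le4r_J\}$ is at least $r_J/2$.* Apply Lemma 4(a) with $\gamma=(r_J^{2m}/t)^{3/4}$. The expected travel is at most $Cr_J^{m/2}t^{3/4}$. So the event has probability at most $C\sqrt\varepsilon$.

Fix $\varepsilon$ so that, with probability at least $1/2$, none of these events occurs. Consider such a run. Let $\tau_j$ be the first time at which $|x_1|\le r_j$. We claim that, whenever $\tau_j\le t$,

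$$|x_1|\ge\tfrac34r_j\quad\text{and}\quad\phi\le4r_j\qquad\text{at time }\tau_j.\tag{14}$$

This holds for $j=0$. Assume it for $j$, and let $\tau_{j+1}\le t$. All steps from time $\tau_j$ on have $\Delta\le r_j/8$. So $|x_1|\ge\frac34r_{j+1}$ at time $\tau_{j+1}$.

Suppose that $\phi>4r_{j+1}=2r_j$ at that time. Take the longest time interval ending at $\tau_{j+1}$ throughout which $|x_1|\le r_j$. At its beginning $|x_1|\ge\frac34r_j$, and at its end $|x_1|\le\frac12r_j$. Since $\phi$ is non-increasing, all its parents lie in $Z_j$. This is event 2, a contradiction. So (14) holds.

If $\tau_J\le t$, then (14) and the absence of event 3 give $|x_1|\ge r_J/4$ at time $t$. If $\tau_J>t$, the same bound is immediate. Therefore

$$e_t\ge c\,r_0^{m+1}r_J^{2m}\ge c\,t^{-\frac{m+1}{m-2}}\,t^{-\frac{3m}{m-2}}=ct^{-\kappa_m}.\qquad∎$$

*Proof of the upper bound:* We construct two strategies and choose between them according to $X_0$.

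*Strategy 1: descend along the valley.* Vertical mutation with standard deviation $|u|$ has $\mathbb E\Gamma\ge cu^2$.

Alternatively, mutate by $w(1,2x_1)$, where $w\sim\mathcal N(0,\sigma^2)$ and $\sigma=\frac12|x_1|^{(2m-1)/3}\le\frac12|x_1|$. This changes $u$ to $u-w^2$. With constant probability, $w$ points towards $x_1=0$ and $\sigma/2\le|w|\le\sigma$. The fitness then falls by at least

$$|x_1|^{2m-1}|w|-2w^4-u^2\ge\tfrac3{16}|x_1|^{(8m-4)/3}-u^2.$$

Use whichever of the two mutations has the larger $\mathbb E\Gamma$. With $\nu=(m-2)/(3m)$, it satisfies

$$\mathbb E\Gamma\ge c\big(u^2+|x_1|^{(8m-4)/3}\big)\ge cf^{1+\nu}.$$

By Jensen's inequality, $a_n=\mathbb E[f(X_n)\mid X_0]$ obeys $a_{n+1}\le a_n-ca_n^{1+\nu}$. Hence, uniformly in the start,

$$\mathbb E[f(X_t)\mid X_0]\le Ct^{-3m/(m-2)}.\tag{15}$$

*Strategy 2: leave the valley at almost constant height.* Put

$$\rho=\big((\ln t)^2/t\big)^{1/(m-2)},\qquad\eta=t^{-30}.$$

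Let $f_0,\phi_0,u_0$ be the initial values, and let $\xi$ be the initial first coordinate. By symmetry, take $\xi\ge0$. Assume $\phi_0\ge\rho$ and $u_0^2\ge\eta$. Put $\vartheta=\phi_0^{2m-1}/4$, so that $\vartheta\le1/4$ and $\vartheta\xi\le f_0/4$.

At a parent with $x_1>0$, $u\ne0$ and $f\le f_0$, consider the mutation

$$w\,(1,\,2x_1+b),\qquad b=\frac{\vartheta-2mx_1^{2m-1}}{2u}.$$

For $|w|\le x_1$, it changes $f$ by

$$\vartheta w-2uw^2+(b-w)^2w^2+O(\phi_0^{2m-2}w^2).$$

Here $|u|\le\phi_0^m$ and $|b|\le C\vartheta/|u|$. So there is a constant $c_1\in(0,1/2)$ such that the change is within $\vartheta|w|/2$ of $\vartheta w$ whenever

$$|w|\le c_1\min\{x_1,\ \phi_0^{m-1},\ u^2/\vartheta\}.\tag{16}$$

As long as all proposals satisfy (16), exactly those with $w<0$ are accepted, and

$$f\ge f_0-\tfrac32\vartheta(\xi-x_1)\ge\tfrac58f_0.\tag{17}$$

Thus $u^2\ge f_0-\frac32\vartheta(\xi-x_1)-x_1^{2m}$. The right side is concave in $x_1\in[0,\xi]$. It equals $u_0^2$ at $\xi$ and is at least $\frac58f_0$ at $0$. Comparing at these two endpoints gives

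$$u^2\ge\tfrac14u_0^2+\vartheta(\xi-x_1)\ge\vartheta(\eta+\xi-x_1).$$

By induction, (16) therefore holds as long as every proposal satisfies

$$|w|\le\ell(x_1):=c_1\min\{x_1,\ \phi_0^{m-1},\ \eta+\xi-x_1\}.$$

While $x_1>\eta$, take $w=\zeta\,\ell(x_1)/\ln t$, where $\zeta$ is the first coordinate of $g_n$. If some $|\zeta|>\ln t$ occurs in this phase, stop moving. Gaussian tails and the Chernoff bound show that, with probability $1-O(t^{-15})$, the first $\lfloor t/2\rfloor$ values of $\zeta$ all satisfy $|\zeta|\le\ln t$, and at least $t/20$ of them satisfy $\zeta\le-1$.

The function $\ell$ is 1-Lipschitz. So each step with $\zeta\le-1$ increases $\int_{x_1}^\xi dv/\ell(v)$ by at least $1/(2\ln t)$. On the other hand, if $\xi>\eta$, then

$$\int_\eta^\xi\frac{dv}{\ell(v)}\le C\big(\ln t+\phi_0^{2-m}\big)\le\frac{Ct}{(\ln t)^2}.$$

For large $t$, the run thus reaches $0\le x_1\le\eta$ within $t/2$ generations. At that moment (17) gives $f\ge\frac58\rho^{2m}\ge\frac58t^{-6}$, and so $|x_2|\ge|x_1|$.

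Now switch to the radial generator. It preserves the double cone $\{|x_2|\ge|x_1|\}$, and $f\asymp\|x\|^2$ on the part of $\mathcal D$ in this cone. Each generation therefore halves $f$ with probability at least $c$. Altogether, $\mathbb E[f(X_t)\mid X_0]=O(t^{-15})$.

*Combining the strategies.* Use Strategy 2 when its assumptions hold, and Strategy 1 otherwise. We have $\Pr(u_0^2<\eta)=O(t^{-15})$. By (12) and (15),

$$e_t\le C\rho^{m+1}t^{-3m/(m-2)}+O(t^{-15}).$$

Since $\kappa_m\le13$ and $2(m+1)/(m-2)\le8$, this is the stated upper bound. The formula for $R_t^*$ follows from (1). ∎

For comparison, the offspring density of the rule $A_n=I$ is bounded above and below on $\mathcal D$. By (12), its error is $\Theta(t^{-2m/(m+1)})$. For $m=3$, the best adaptation therefore raises the ACR from about $\frac32\ln t/t$ to about $13\ln t/t$, and no further.

### B. A 3-D Polynomial

Consider

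$$f(x)=x_3^2(x_2-x_1^2)^2+x_1^{10}+x_2^{10}+x_3^{10},\qquad\mathcal D=\{f\le1\}.\tag{18}$$

This function has a curved valley, but its walls can be lowered by first shrinking $x_3$.

*Theorem 6:* For Problem (18), no Gaussian generator is positive-adaptive. Nevertheless, some diagonal generator has $\liminf_{t\to\infty}R_t>0$.

*Proof:* Fix $\rho\in(0,1)$; in this paragraph constants may depend on $\rho$. Let $x=(r,r^2,r^2)$ with $r$ small, so that $f(x)=r^{10}+2r^{20}$. If $f(y)<\rho f(x)$, then $|y_1-r|\ge cr$. Parametrize $[x,y]$ by $[0,1]$. Along it, $x_3$ is affine with maximum modulus at least $r^2$, and $x_2-x_1^2$ is quadratic with leading coefficient of modulus at least $cr^2$. For polynomials of bounded degree, compactness gives $\max|pq|\ge c\max|p|\max|q|$ on $[0,1]$. Hence

$$\max_{[x,y]}f\ge cr^8>c'r^{-2}f(y).$$

By Lemma 1, this has probability $O(r^{1/5})$ for every matrix $A$. Letting $r\to0$ shows that $C_\rho=0$.

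For the second claim, put $W=x_1^{10}+x_2^{10}$ and $V=W+x_3^2$. Since $\mathcal D\subset[-1,1]^3$, we have $(x_2-x_1^2)^2\le4$ and $f\le5V$ on $\mathcal D$. For a standard normal $\zeta$, let $p_0=\Pr(|1+\zeta|\le1/2)^2$, and let $\varepsilon=p_0/16$. Define the generator as follows.

- If $x_3^2\ge\varepsilon W$, mutate only $x_3$, with standard deviation $|x_3|$. The offspring is accepted exactly when $|x_3|$ decreases. So $V$ decreases in expectation by at least $cx_3^2\ge c'V$.

- If $x_3^2<\varepsilon W$, mutate only $x_1$ and $x_2$, with standard deviations $|x_1|$ and $|x_2|$. An accepted step increases $W$ by at most $4x_3^2\le4\varepsilon W$. With probability at least $p_0$, both coordinates shrink by a factor of at least two. Such an offspring lowers $W$ by at least $W/2>4x_3^2$, so it is accepted. Thus $V$ decreases in expectation by at least $(p_0/2-4\varepsilon)W\ge p_0V/8$.

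It follows that $e_t\le5\,\mathbb E[V(X_t)]\le Ce^{-ct}$. ∎

By Theorem 1, the function (18) violates all three shadow conditions. So for the diagonal and full classes, statement 3 of Theorem 4 implies neither statement 1 nor statement 2 in dimension three.

## VI. CONCLUSIONS

This paper characterizes when Gaussian mutation can give the uniformly initialized elitist (1+1) EA a positive ACR, for objectives that are analytic near a unique interior minimizer. The characterization covers isotropic mutation in every dimension, and diagonal and full covariances in the plane. In each case, either one explicit generator is positive-adaptive or the best ACR is $\Theta(\ln t/t)$. For the degenerate Rosenbrock functions with $m\ge3$, the optimal constant for a given horizon is $(4m+1)/(m-2)$.

Two questions remain open. One is to characterize a positive ACR for diagonal and full covariances in dimension three and above, where Theorem 6 shows that progress over several generations must be considered. The other is to find the best constant in Theorem 5 for a single rule that does not know the horizon.
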